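\documentclass[12pt,leqno]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{a4}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newenvironment{Remark}{\refstepcounter{Theorem}\par\noindent\textit{Remark \theTheorem.}}{\par\medskip}

\newcommand*{\NN}{{\mathbb N}}
\newcommand*{\RR}{{\mathbb R}}
\newcommand*{\F}{{\mathcal F}}
\newcommand*{\G}{{\mathcal G}}
\newcommand*{\norm}[1]{\lVert #1\rVert}
\newcommand*{\Pto}{\stackrel{P}{\rightarrow}}

\begin{document}

\begin{center}\Large\bf
A short proof of the stable central limit theorem\\
for multivariate martingale difference arrays
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}\bigskip

\centerline{\it Abstract}\bigskip

We give a short, self-contained proof of the stable central limit theorem of H\"ausler and Luschgy for
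$d$-dimensional martingale difference arrays. The hypotheses are theirs: a conditional $L_1$-Lindeberg condition,
and Raikov's condition with a suitably measurable random limit. The proof rests on one explicit inequality for
characteristic functions, which comes from a telescoping sum.\bigskip

\section{\large Introduction}
\label{Section:Introduction}

Row sums of martingale difference arrays with small increments converge stably, in R\'enyi's sense, to mixtures of
normal laws under very general conditions. H\"ausler and Luschgy \cite[Theorem~2.1]{HL24} obtained a theorem of
this kind in $\RR^d$ which requires neither second moments nor nested filtrations. They reduce it by the
Cram\'er--Wold device to the case $d=1$, which they take from Corollaries~6.19 and~6.22 of their monograph
\cite{HL15}. The purpose of this note is to prove the whole theorem, the case $d=1$ included, from first principles.
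\smallskip

The shortest earlier route to such theorems that we know is the method of McLeish \cite{McLeish}, based on the
products $\prod_k(1+iY_k)$ of real martingale differences $Y_k$. Hall and Heyde
\cite[Lemma~3.1 and Theorem~3.2]{HallHeyde} use it to obtain stable convergence for nested filtrations. See
\cite{Lachout1,Lachout2} for versions without square integrability and \cite[Proposition~3.1]{CrimaldiPratelli}
for a multivariate version. In this method one stops the sum of squares at a level $c$, expands the logarithm of the
product and controls the cubic remainders, proves that the products are uniformly integrable, proves that they
converge weakly in $L_1$, and finally lets $c\to\infty$ to admit an unbounded limiting variance.
\smallskip

We replace these steps by one inequality for a single row. With $S=\sum_kY_k$ and $Q=\sum_kY_k^2$ it reads
\begin{equation}
\label{eq:basic}
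\bigl|E(\xi e^{iS})-E(W)\bigr|\leq(2m+4)\,E\Bigl(\max_k|Y_k|\Bigr)+3\,E\bigl(1\wedge|We^{Q/2}-\xi|\bigr)\,,
\end{equation}
where $\xi$ and $W$ are any random variables with values in $[0,1]$ such that $W$ is known at time $m$. The theorem
follows by taking for $W$ a conditional expectation of $\xi e^{-q/2}$, where $q$ is the limit of $Q$.

To prove \eqref{eq:basic} we follow the process $W\exp\sum_{j\leq k}(iY_j+Y_j^2/2)$, which starts at $W$ and, for a
good choice of $W$, ends close to $\xi e^{iS}$. Its modulus is nondecreasing, and this is used twice. First, each
increment differs from its linear part by at most $\max_k|Y_k|$ times the increment of the modulus, so the errors
telescope along every path. Second, a path which ends near the unit disc has never left the disc of radius~$2$. We can
therefore cut off just before the exit from this fixed disc, however large the variance is. Bounded convergence then
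takes the place of uniform integrability and weak $L_1$-convergence, and there is no level $c$ to remove.
\smallskip

Several ingredients have precedents. Telescoping the exponential, with conditional variances in place of the $Y_j^2$,
is classical; see \cite[Theorem~35.12]{Billingsley}. Ouchti \cite[Lemma~1]{Ouchti} sums the resulting errors against
the growth of the exponential. Closest to \eqref{eq:basic} is the estimate of Brasoveanu
\cite[Proposition~5]{Brasoveanu}, who follows $e^{iS+Q/2}$ step by step and stops the sum of squares, for bounded
increments on a finite probability space and a non-random variance. Neglecting a fixed number of initial increments
to get stability is the device of \cite{HallHeyde}, and approximating the random variance by conditioning on an early
$\sigma$-field is in the spirit of \cite{CLP}. Our contribution is the pathwise error bound \eqref{eq:step}, valid for
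increments of any size, combined with a cut-off made after the random weight $W$ has been inserted.
\smallskip

We use the notation of \cite{HL24}. Let $(k_n)_{n\in\NN}$ be a nondecreasing sequence of integers with $k_n\geq n$.
For each $n$ let $(\F_{nk})_{0\leq k\leq k_n}$ be a filtration on a fixed probability space $(\Omega,\F,P)$. An array
$(X_{nk})_{1\leq k\leq k_n,n\in\NN}$ of random column vectors in $\RR^d$ is \textit{adapted} if each $X_{nk}$ is
$\F_{nk}$-measurable. It is a \textit{martingale difference array} if, in addition, each $X_{nk}$ is integrable and
$E(X_{nk}|\F_{n,k-1})=0$. We write $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}$ for the Euclidean scalar product and
norm, and $\Pto$ for convergence in probability as $n\to\infty$. For a $\sigma$-field $\G\subset\F$, random vectors
$Z_n$ converge \textit{$\G$-stably} to $Z$ if they converge to $Z$ in distribution under $P(\,\cdot\,|G)$ for every
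$G\in\G$ with $P(G)>0$. Here $Z$ may be defined on an extension of the probability space.

Besides bounded convergence and the basic rules for conditional expectations, we use two textbook theorems of
L\'evy. The \textit{continuity theorem} says that $Z_n\to Z$ in distribution if the characteristic functions of $Z_n$
converge pointwise to that of $Z$. The \textit{upward theorem} says that $E(U|\G_\ell)\to U$ almost surely if the
$\sigma$-fields $\G_\ell$ increase and $U$ is integrable and $\sigma(\bigcup_\ell\G_\ell)$-measurable.
\smallskip

Section~\ref{Section:Main} derives the main theorem from \eqref{eq:basic}, and then the two other array theorems of
\cite{HL24}. All three carry the same numbers as there. Section~\ref{Section:Auxiliary} contains the precise
statement of \eqref{eq:basic}, and a comparison of conditions which is needed only for
Theorem~\ref{Theorem:Lindeberg}. Both are proved in Section~\ref{Section:Proofs}.

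\section{\large Main results}
\label{Section:Main}

Put
\begin{displaymath}
S_n=\sum_{k=1}^{k_n}X_{nk}\,,\qquad\G_\ell=\bigcap_{n\geq\ell}\F_{nk_\ell}\,,\qquad
\G=\sigma\Bigl(\bigcup_{\ell=1}^\infty\G_\ell\Bigr)\,.
\end{displaymath}
The $\sigma$-field $\G_\ell$ is denoted by $\G_{\ell k_\ell}$ in \cite{HL24}. It increases with $\ell$ because
$k_\ell$ is nondecreasing. Throughout, $A$ is a $\G$-measurable random symmetric positive semi-definite
$d\times d$-matrix, and $N_d$ is a standard normal vector in $\RR^d$ independent of $\G$.

\begin{Theorem}
\label{Theorem:Raikov}
Suppose that a martingale difference array $(X_{nk})$ satisfies
\begin{equation}
\sum_{k=1}^{k_n}E\bigl(\norm{X_{nk}}1_{\{\norm{X_{nk}}\geq\varepsilon\}}|\F_{n,k-1}\bigr)\Pto0
\quad\text{for every }\varepsilon>0
\tag{CLB$_1^d$}\label{cond:CLB1}
\end{equation}
and
\begin{equation}
\sum_{k=1}^{k_n}X_{nk}X_{nk}^T\Pto A\,.
\tag{R$^d$}\label{cond:R}
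\end{equation}
Then $S_n\to A^{1/2}N_d$ $\G$-stably.
\end{Theorem}

\begin{Remark}
\label{Remark:max}
The proof also covers the case in which \eqref{cond:CLB1} is replaced by $E(\max_k\norm{X_{nk}})\to0$. One simply
omits the indicator in the definition of $Y_{nk}$ below, and \eqref{eq:max} is then immediate.
\end{Remark}

\textit{Proof of Theorem \ref{Theorem:Raikov}.}
Fix $u\in\RR^d$ and $G\in\G$, and set $\xi=1_G$ and $q=u^TAu$. Conditioning on $\G$ gives
$E(\xi e^{i\langle u,A^{1/2}N_d\rangle})=E(\xi e^{-q/2})$. By the continuity theorem under $P(\,\cdot\,|G)$, it
suffices to show that
\begin{displaymath}
\delta:=\limsup_{n\to\infty}\bigl|E(\xi e^{i\langle u,S_n\rangle})-E(\xi e^{-q/2})\bigr|=0\,.
\end{displaymath}
Let $\varepsilon>0$, let $L_{nk}$ be the sum of the first $k$ terms in \eqref{cond:CLB1}, and put
\begin{displaymath}
Y_{nk}=\langle u,X_{nk}\rangle1_{\{L_{nk}\leq1\}}\,.
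\end{displaymath}
These are martingale differences, since $L_{nk}$ is $\F_{n,k-1}$-measurable. For the same reason
\begin{displaymath}
E\sum_{k=1}^{k_n}1_{\{L_{nk}\leq1\}}\norm{X_{nk}}1_{\{\norm{X_{nk}}\geq\varepsilon\}}
=E\sum_{k=1}^{k_n}1_{\{L_{nk}\leq1\}}(L_{nk}-L_{n,k-1})\leq E(1\wedge L_{nk_n})\to0\,,
\end{displaymath}
and hence
\begin{equation}
\label{eq:max}
\limsup_{n\to\infty}E\Bigl(\max_k|Y_{nk}|\Bigr)\leq\norm{u}\,\varepsilon\,.
\end{equation}
On the event $\{L_{nk_n}\leq1\}$, whose probability tends to one, $Y_{nk}=\langle u,X_{nk}\rangle$ for all $k$. Thus
$P(\sum_kY_{nk}\neq\langle u,S_n\rangle)\to0$, and $\sum_kY_{nk}^2\Pto q$ by \eqref{cond:R}.

Now fix $\ell$ and let $W_\ell=E(\xi e^{-q/2}|\G_\ell)$. This variable takes values in $[0,1]$, has mean
$E(\xi e^{-q/2})$, and is $\F_{nk_\ell}$-measurable for all $n\geq\ell$. Apply inequality \eqref{eq:basic}, that is,
Lemma~\ref{Lemma:basic} below, to the row $(Y_{nk})_{1\leq k\leq k_n}$ with $W=W_\ell$ and $m=k_\ell$. As $n\to\infty$,
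\eqref{eq:max} and bounded convergence give
\begin{displaymath}
\delta\leq(2k_\ell+4)\norm{u}\,\varepsilon+3\,E\bigl(1\wedge|W_\ell e^{q/2}-\xi|\bigr)\,.
\end{displaymath}
Let first $\varepsilon\to0$ and then $\ell\to\infty$. Since $\xi e^{-q/2}$ is $\G$-measurable, the upward theorem
yields $W_\ell e^{q/2}\to\xi$ almost surely. Therefore $\delta=0$.\hfill$\Box$
\medskip

The version with conditional covariances follows as in \cite{HL24}.

\begin{Theorem}
\label{Theorem:Lindeberg}
Suppose that a square integrable martingale difference array $(X_{nk})$ satisfies
\begin{equation}
\sum_{k=1}^{k_n}E\bigl(\norm{X_{nk}}^21_{\{\norm{X_{nk}}\geq\varepsilon\}}|\F_{n,k-1}\bigr)\Pto0
\quad\text{for every }\varepsilon>0
\tag{CLB$^d$}\label{cond:CLB}
\end{equation}
and
\begin{equation}
\sum_{k=1}^{k_n}E\bigl(X_{nk}X_{nk}^T|\F_{n,k-1}\bigr)\Pto A\,.
\tag{N$^d$}\label{cond:N}
\end{equation}
Then $S_n\to A^{1/2}N_d$ $\G$-stably.
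\end{Theorem}

\textit{Proof.} Proposition~\ref{Proposition:conditions} below shows that Theorem~\ref{Theorem:Raikov}
applies.\hfill$\Box$
\medskip

The last version needs no moments. For $a>0$ let
\begin{displaymath}
X_{nk}(a)=X_{nk}1_{\{\norm{X_{nk}}\leq a\}}-E\bigl(X_{nk}1_{\{\norm{X_{nk}}\leq a\}}|\F_{n,k-1}\bigr)\,.
\end{displaymath}
The three hypotheses below are the conditions (T$_a^d$), (TM$_a^d$) and (TR$_a^d$) of \cite{HL24}.

\begin{Theorem}
\label{Theorem:General}
Suppose that an adapted array $(X_{nk})$ satisfies, for some $a>0$,
\begin{displaymath}
S_n-\sum_{k=1}^{k_n}X_{nk}(a)\Pto0\,,\qquad\max_k\norm{X_{nk}(a)}\Pto0\,,\qquad
\sum_{k=1}^{k_n}X_{nk}(a)X_{nk}(a)^T\Pto A\,.
\end{displaymath}
Then $S_n\to A^{1/2}N_d$ $\G$-stably.
\end{Theorem}

\textit{Proof.} The $X_{nk}(a)$ are martingale differences of norm at most $2a$, so the second hypothesis gives
$E(\max_k\norm{X_{nk}(a)})\to0$. By the third hypothesis and Remark~\ref{Remark:max}, their row sums converge
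$\G$-stably to $A^{1/2}N_d$. By the first hypothesis, $S_n$ has the same limit in distribution as these sums under
each $P(\,\cdot\,|G)$.\hfill$\Box$

\section{\large The basic inequality and sufficient conditions}
\label{Section:Auxiliary}

The following lemma is the only auxiliary result behind Theorem~\ref{Theorem:Raikov}.

\begin{Lemma}
\label{Lemma:basic}
Let $Y_1,\ldots,Y_r$ be integrable real martingale differences with respect to a filtration $(\F_k)_{0\leq k\leq r}$,
and put $S=\sum_kY_k$, $Q=\sum_kY_k^2$ and $Y^*=\max_k|Y_k|$. Let $\xi$ and $W$ be random variables with values in
$[0,1]$, where $W$ is $\F_m$-measurable for some $0\leq m\leq r$. Then
\begin{displaymath}
\bigl|E(\xi e^{iS})-E(W)\bigr|\leq(2m+4)\,E(Y^*)+3\,E\bigl(1\wedge|We^{Q/2}-\xi|\bigr)\,.
\end{displaymath}
\end{Lemma}

\begin{Remark}
Take $\xi=1$, $m=0$ and $W=e^{-v/2}$ for a constant $v\geq0$. Since $|e^{x/2}-1|\leq|x|$ for $|x|\leq1$, the lemma
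gives
\begin{displaymath}
\bigl|E(e^{iS})-e^{-v/2}\bigr|\leq4\,E(Y^*)+3\,E\bigl(1\wedge|Q-v|\bigr)\,.
\end{displaymath}
This is a quantitative form of McLeish's theorem which requires only integrable increments.
\end{Remark}

The next statement is Proposition~4.4 of \cite{HL24}. We include a proof, by the usual truncation argument, so that
Theorem~\ref{Theorem:Lindeberg} is also proved in full.

\begin{Proposition}
\label{Proposition:conditions}
A square integrable adapted array which satisfies \eqref{cond:CLB} and \eqref{cond:N} also satisfies
\eqref{cond:CLB1} and \eqref{cond:R}, with the same matrix $A$.
\end{Proposition}

\section{\large Proofs of the results of Section~\ref{Section:Auxiliary}}
\label{Section:Proofs}

\textit{Proof of Lemma \ref{Lemma:basic}.}
The function $y\mapsto(1+iy)e^{-iy-y^2/2}$ has derivative $-iy^2e^{-iy-y^2/2}$. Hence, for all real $y$,
\begin{equation}
\label{eq:elementary}
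\bigl|1-(1+iy)e^{-iy-y^2/2}\bigr|\leq|y|\int_0^{|y|}te^{-t^2/2}\,dt=|y|\bigl(1-e^{-y^2/2}\bigr)\,.
\end{equation}
For $0\leq k\leq r$ put
\begin{displaymath}
H_k=W\exp\sum_{j=1}^k\bigl(iY_j+Y_j^2/2\bigr)\,.
\end{displaymath}
Then $H_0=W$, and $|H_k|$ is nondecreasing in $k$. Taking $y=Y_k$ in \eqref{eq:elementary} and multiplying by $|H_k|$,
we get
\begin{equation}
\label{eq:step}
|H_k-H_{k-1}-iH_{k-1}Y_k|\leq Y^*\bigl(|H_k|-|H_{k-1}|\bigr)\,.
\end{equation}
Let $\rho$ be the largest $k\in\{0,\ldots,r\}$ with $|H_k|\leq2$, and for $1\leq k\leq r$ let
\begin{displaymath}
D_k=iH_{k-1}1_{\{|H_{k-1}|\leq2\}}Y_k\,.
\end{displaymath}
Then $|D_k|\leq2Y^*$, and the indicator equals one exactly when $k\leq\rho+1$. Summing \eqref{eq:step} over
$k\leq\rho$ gives
\begin{displaymath}
\Bigl|H_\rho-W-\sum_{k\leq\rho}D_k\Bigr|\leq Y^*|H_\rho|\leq2Y^*\,.
\end{displaymath}
The sums $\sum_{k\leq\rho}D_k$ and $\sum_{k>m}D_k$ can differ only in the terms with $k\leq m$ or $k=\rho+1$, hence
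by at most $2(m+1)Y^*$. The second sum has mean zero, because for $k>m$ the factor multiplying $Y_k$ in $D_k$ is
bounded and $\F_{k-1}$-measurable. Therefore
\begin{equation}
\label{eq:mean}
\bigl|E(H_\rho)-E(W)\bigr|\leq(2m+4)\,E(Y^*)\,.
\end{equation}
Finally, let $\Delta=|We^{Q/2}-\xi|=|H_r-\xi e^{iS}|$. If $\Delta\leq1$, then $|H_r|\leq2$, so $\rho=r$ and
$|H_\rho-\xi e^{iS}|=\Delta$. In any case $|H_\rho-\xi e^{iS}|\leq3$. Thus
$|H_\rho-\xi e^{iS}|\leq3(1\wedge\Delta)$, which together with \eqref{eq:mean} proves the lemma.\hfill$\Box$
\medskip

\textit{Proof of Proposition \ref{Proposition:conditions}.}
Denote the sum in \eqref{cond:CLB} by $\Lambda_n(\varepsilon)$. The sum in \eqref{cond:CLB1} is at most
$\Lambda_n(\varepsilon)/\varepsilon$, which proves that condition.

For \eqref{cond:R} we use the Frobenius norm, for which $\norm{xx^T}_F=\norm{x}^2$. Fix $c>0$ and put
\begin{displaymath}
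V_{nk}=\sum_{j=1}^kE\bigl(\norm{X_{nj}}^2|\F_{n,j-1}\bigr)\,,\qquad
B_{nk}=1_{\{V_{nk}\leq c\}}X_{nk}X_{nk}^T
\end{displaymath}
and $R_n=\sum_k\bigl(B_{nk}-E(B_{nk}|\F_{n,k-1})\bigr)$. For $\varepsilon>0$ write $B_{nk}=B_{nk}'+B_{nk}''$, where
$B_{nk}'=B_{nk}1_{\{\norm{X_{nk}}<\varepsilon\}}$. Since $V_{nk}$ is $\F_{n,k-1}$-measurable, conditioning term by
term gives
\begin{displaymath}
\sum_{k=1}^{k_n}E\norm{B_{nk}'}_F^2\leq\varepsilon^2c\qquad\text{and}\qquad
\sum_{k=1}^{k_n}E\norm{B_{nk}''}_F\leq E\bigl(c\wedge\Lambda_n(\varepsilon)\bigr)\,.
\end{displaymath}
Using orthogonality of martingale differences for the first part of $R_n$ and the triangle inequality for the second,
we obtain
\begin{displaymath}
E\norm{R_n}_F\leq\varepsilon\sqrt{c}+2E\bigl(c\wedge\Lambda_n(\varepsilon)\bigr)\,.
\end{displaymath}
Letting $n\to\infty$ and then $\varepsilon\to0$ shows that $R_n\Pto0$. On $\{V_{nk_n}\leq c\}$, the matrix $R_n$ is the
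difference of the sums in \eqref{cond:R} and \eqref{cond:N}. Taking traces in \eqref{cond:N} gives
$\limsup_nP(V_{nk_n}>c)\leq P(\operatorname{tr}A\geq c)$, which tends to zero as $c\to\infty$. So the difference of the
two sums tends to zero in probability, and \eqref{cond:R} follows.\hfill$\Box$

\renewcommand{\refname}{\large References}
\end{document}
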